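# Complete Descriptions of Trace Polytopes: Rigid Blocks, Cacti of Pairwise Alignments, and a Tight Size Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kececioglu, Lenhof, Mehlhorn, Mutzel, Reinert and Vingron proved that trivial and clique inequalities describe the Maximum Trace polytope of two sequences. They left open whether this remains true when edges are grouped into blocks. We show that it fails in general but holds for *rigid* blocks, which include single edges and arbitrarily overlapping gapless segment pairs. If every pair of letters is itself available as a block, rigidity is also necessary.

We then pass to any number of sequences. Suppose that the compared pairs of sequences form a cactus, that its bridges carry rigid blocks, and that every other compared pair carries one pairwise alignment cut into consecutive segments. Then the trivial, clique and mixed-cycle inequalities form a complete, totally dual integral description that can be separated in polynomial time. None of the three hypotheses can be dropped.

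Finally, let the compared pairs form an arbitrary fixed graph, and let the blocks be all pairs of letters of compared sequences. For sequences of length $n$, the smallest complete description with auxiliary variables has $\Theta(n^b)$ inequalities, where $b\ge2$ is the number of sequences in a largest biconnected component of the graph.

*Key words:* Multiple Sequence Alignment; Maximum Trace; Polyhedral Combinatorics; Total Dual Integrality; Extension Complexity

## 1 Introduction

The polyhedral method solves an alignment problem by optimizing over the convex hull of its feasible solutions. Its success depends on how much of this polytope is captured by known inequalities. Kececioglu et al. [10, Theorem 14], following the conference paper [13], gave a complete description for two sequences scored letter by letter. For several sequences, and for scores attached to whole segments, they obtained partial descriptions. In this paper we extend their theorem in both directions.

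### Traces, blocks and the sequence graph

Let $S_0,\dots,S_{k-1}$ be sequences. An *alignment graph* has their letters as vertices, and its edges join letters of different sequences. Parallel edges are allowed. A set of edges is a *trace* if some alignment places the two ends of each of these edges in a common column.

In the *Generalized Maximum Trace* (GMT) problem, the edge set $E$ is partitioned into a set $D$ of *blocks*, each of which is a trace between two sequences. A set of blocks is *feasible* if its union is a trace. The *GMT polytope* $P\subseteq\mathbb R^D$ is the convex hull of the incidence vectors of the feasible sets. If all blocks are single edges, one obtains the *MT polytope* of Kececioglu's NP-hard Maximum Trace problem [9].

We record which sequences are compared in a simple graph $\Gamma$ on $\{0,\dots,k-1\}$, the *sequence graph*. Its edges are called *links*, and edges between $S_i$ and $S_j$ are permitted only if $ij$ is a link. The *pieces* of $\Gamma$ are its bridges and its maximal 2-connected subgraphs. The graph is a *cactus* if every piece is a bridge or a cycle.

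### Complete descriptions of the GMT polytope

Whether trivial and clique inequalities describe the GMT polytope of two sequences is left open in [10, Section 3.2]. We prove that they do if all blocks are *rigid*, meaning that no two conflicting edges fit into the same gap of a block (Theorem 12). If every pair of letters is also a block, the converse holds (Theorem 15).

Our main result, Theorem 14, allows any number of sequences. It assumes that $\Gamma$ is a cactus, that the blocks on bridges are rigid, and that each link on a cycle carries a single pairwise alignment cut into consecutive segments. Then the trivial, clique and mixed-cycle inequalities describe $P$ and are totally dual integral. The theorem of [10] is the case of one link with single-edge blocks. Another case is the merging of three given pairwise alignments of three sequences.

The closest earlier results are the following. Pevzner and Waterman [12] proved the corresponding min-max relation for two sequences and single edges. If fragments must follow one another without overlap, their conflicts form a trapezoid graph, which is perfect (see Felsner, Müller and Wernisch [5]). This does not cover GMT, where compatible blocks may overlap or contain one another.

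Rizzi, Tomescu and Mäkinen [14] solved the unweighted problem of covering prescribed subpaths of an acyclic digraph by few paths. Our Lemma 11 is a weighted min-max theorem for that problem. Their device of discarding nested subpaths, combined with Dilworth's theorem, offers another route to the perfection of our conflict graphs. The weighted argument also yields a separation algorithm.

For several sequences, Sze, Lu and Yang [16] treat pairwise alignments given along a tree, and Althaus et al. [2] give partial descriptions in a model with gap costs. We know of no earlier complete description for a class of instances in which $\Gamma$ has cycles.

### The size of a complete description

Let $P_n(\Gamma)$ be the MT polytope of the instance in which all sequences have length $n$ and every link carries all $n^2$ edges. Let $b(\Gamma)$ be the largest number of vertices in a piece. For every fixed $\Gamma$ with at least one link, we prove that the least number of inequalities describing $P_n(\Gamma)$, with auxiliary variables allowed, is $\Theta(n^{b(\Gamma)})$ (Theorem 16). Thus a cycle of $k$ unrestricted links already needs order $n^k$ inequalities, as many as the complete graph.

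The upper bound is the standard translation of a dynamic program into a linear program [11]. The new part is the matching lower bound. It uses the rectangle argument of Yannakakis [17] and a variant of the unique-disjointness pattern exploited by Fiorini et al. [6]. Encoding a tuple by relative shifts of sequences also underlies the conditional running-time bounds for longest common subsequences of Abboud, Backurs and Vassilevska Williams [1]. Our bound is unconditional and concerns linear programs.

### Guide to the paper

Section 2 describes rigid blocks as paths and the mixed cycles of a ring as a lattice. Section 3 contains the complete descriptions, the examples that delimit them, and the size bound. Section 4 gives the separation algorithms, and Section 5 concludes.

## 2 A graph-theoretic characterization of feasible sets

A *mixed cycle* of size $\ell\ge2$ passes cyclically through $\ell$ distinct sequences, moving from each to the next along an edge. It leaves every sequence at or to the right of the letter where it entered, and strictly to the right at least once. These are the *critical* mixed cycles of [10].

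**Theorem 1** [10, Theorem 2]. *A set of edges is a trace if and only if it contains no mixed cycle.*

On a given link we write an edge as the pair $(s,t)$ of its positions, and we put $(s,t)<(s',t')$ if $s<s'$ and $t<t'$. Two edges of the link *conflict* if their pairs are distinct and incomparable. Equivalently, they form a mixed cycle of size two. Two blocks conflict if they contain conflicting edges. A *clique* is a set of pairwise conflicting blocks.

The edges of a mixed cycle $C$ lie in distinct blocks, and $v(C)$ denotes the set of these blocks. With $x(K)=\sum_{d\in K}x_d$, the trivial, clique and mixed-cycle inequalities of [10] are

$$0\le x_d\le1\qquad\text{for every block } d,\tag{1}$$

$$x(K)\le 1\qquad\text{for every clique } K,\tag{2}$$

$$x(v(C))\le |v(C)|-1\qquad\text{for every mixed cycle } C.\tag{3}$$

By Theorem 1, their integral solutions are exactly the incidence vectors of feasible sets. For cycles of size two, (3) is a case of (2). Since subsets of feasible sets are feasible, $0\le x'\le x\in P$ implies $x'\in P$.

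**Lemma 2** *The polytope $P$ is the Cartesian product of the GMT polytopes of the pieces of $\Gamma$. Each inequality in (1)–(3) involves only one piece.*

**Proof.** A clique lies on one link. A mixed cycle lies on one link or follows a cycle of $\Gamma$, so it stays in one piece. Now apply Theorem 1. □

### 2.1 Rigid blocks as paths

Fix a link, and let $\Pi$ be the partially ordered set of the position pairs of its edges. Each block determines a chain of $\Pi$. A set of blocks on this link is feasible exactly when the union of their chains is a chain.

**Definition 3** *A block $d$ is* rigid *if, for any two consecutive elements $e<f$ of its chain, the interval $\{g\in\Pi: e<g<f\}$ is a chain. Its* closure *$\bar d$ is obtained by adding all these intervals to its chain.*

Suppose that two consecutive edges of $d$ skip $g$ letters in one sequence and $h$ letters in the other. If $gh\le1$ at every such place, then $d$ is rigid whatever the other blocks are. This covers single edges and gapless segment pairs. It also covers the set of aligned pairs of any local alignment in which no insertion is adjacent to a deletion.

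Add a least element $\hat0$ and a greatest element $\hat1$ to $\Pi$, and let $H$ be the Hasse diagram, directed upwards. A path from $\hat0$ to $\hat1$ is called a *route*. The routes are the maximal chains.

**Lemma 4** *The closure of a rigid block is a path of $H$. A set of rigid blocks on the link is feasible if and only if their closures lie on a common route.*

**Proof.** The closure is a chain, and no element of $\Pi$ lies strictly between two of its consecutive elements. Hence it is a path.

A set of blocks is feasible exactly when some maximal chain contains all their chains. A maximal chain through $e<f$ contains a maximal chain of the interval between them. If that interval is a chain, it contains the whole interval. So a route contains the chain of $d$ if and only if it contains $\bar d$. □

### 2.2 The mixed cycles of a ring as a lattice

**Definition 5** *A link is* prealigned *if its edges can be listed as $e_1<\dots<e_m$, with $m\ge0$, and each of its blocks consists of consecutive members of this list.*

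Let $\Gamma$ be a cycle on $0,\dots,\ell-1$, with indices modulo $\ell$, and let all links be prealigned. Write $E_i$ for the set of edges between $S_i$ and $S_{i+1}$. A *tour* is a tuple $C=(e_0,\dots,e_{\ell-1})$ with $e_i\in E_i$. Tours are ordered coordinatewise, and $C\wedge C'$ and $C\vee C'$ denote the coordinatewise minimum and maximum.

Let $p_i(C)$ and $q_i(C)$ be the positions in $S_i$ of $e_{i-1}$ and $e_i$, respectively. Call $C$ *forward* if $p_i(C)\le q_i(C)$ for all $i$, and *backward* if $p_i(C)\ge q_i(C)$ for all $i$. As there are no conflicts, the mixed cycles are the tours with exactly one of these two properties.

**Lemma 6** *On a cycle of prealigned links, if $C$ and $C'$ are mixed cycles, then so are $C\wedge C'$ and $C\vee C'$.*

**Proof.** First consider any forward tour $C$ and any backward tour $C'$. If $e_i\ge e_i'$, then

$$q_{i+1}(C)\ge p_{i+1}(C)\ge p_{i+1}(C')\ge q_{i+1}(C'),$$

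so $e_{i+1}\ge e_{i+1}'$. Continuing around the cycle gives $C\ge C'$. If $e_i\le e_i'$, then $p_i(C)\le q_i(C)\le q_i(C')\le p_i(C')$, so $e_{i-1}\le e_{i-1}'$, and we get $C\le C'$. Thus a forward and a backward tour are always comparable, and they coincide if they share an edge.

The lemma is trivial for comparable tours. By symmetry, it remains to treat two forward mixed cycles. Their minimum and maximum are forward. If one of these were also backward, it would coincide with $C$ or $C'$, because it shares an edge with one of them. This is impossible, as neither $C$ nor $C'$ is backward. □

## 3 Studying the polytopes

We first collect the published results that we use. We then treat two sequences, cacti, and arbitrary sequence graphs.

### 3.1 Mathematical preliminaries

The first result is the weighted form of Dilworth's theorem.

**Theorem 7** (see [15, Chapter 14]). *Consider an acyclic digraph with one source and one sink, and with nonnegative demands on its vertices and arcs. The least value of a source-to-sink flow meeting all demands equals the largest total demand of a set of vertices and arcs no two of which lie on a common source-to-sink path. Both optima can be found in polynomial time.*

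A rational system of inequalities is *totally dual integral* (TDI) if, for every integral objective with finite optimum, the dual linear program has an integral optimal solution.

**Theorem 8** *(a)* [3] *A TDI system with integral right-hand sides defines an integral polyhedron.*

*(b)* (Chvátal, Fulkerson, Lovász; see [15, Chapter 65]) *If the nonnegativity and clique inequalities of a graph describe its stable set polytope, then the graph is perfect and this system is TDI.*

The *extension complexity* $\operatorname{xc}(Q)$ of a polytope $Q$ is the least number of inequalities in a linear system whose solution set projects onto $Q$. Auxiliary variables and equations are not counted. It is at least $\dim Q$, and it does not increase when we pass to a face.

**Theorem 9** [17]. *Let $f_\xi$ be affine functions that are nonnegative on $Q$, and let $x^a$ be points of $Q$. Then $\{(\xi,a): f_\xi(x^a)>0\}$ is a union of at most $\operatorname{xc}(Q)+1$ product sets $\Xi\times B$, called* rectangles.

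**Theorem 10** [4]. *Among more than $\kappa!\,(t-1)^\kappa$ distinct sets of size $\kappa$, there are $t$ whose pairwise intersections are all the same set.*

### 3.2 The structure of the GMT polytope

Consider one link whose blocks are all rigid, and let $x\in\mathbb R^D$ be nonnegative. A path of $H$ may consist of a single vertex. For a path $I$, we write $aI$ and $Ib$ for its extensions by one vertex at the front and at the back. Let $x_I$ be the largest $x_d$ with $\bar d=I$, or $0$ if there is no such block. Starting with the longest paths, define

$$z(I)=\max\Big\{x_I,\ \sum_a z(aI),\ \sum_b z(Ib)\Big\}.\tag{4}$$

Let $\nu(x)$ be the least value of a flow in $H$ that sends at least $z(I)$ through every vertex and every arc $I$.

**Lemma 11** *(a) There is a clique $K$ with $x(K)=\nu(x)$.*

*(b) There are nonnegative weights on the routes, with total $\nu(x)$, such that for each block $d$ the routes containing $\bar d$ have total weight at least $x_d$.*

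**Proof.** (a) Call two paths *apart* if no route contains both. Suppose that $I$ and $I'$ are apart, $I\subseteq\bar d$ and $I'\subseteq\bar d'$. Then $d$ and $d'$ are distinct and conflict, by Lemma 4.

We claim that for every path $I$ there is a clique $K(I)$ of weight $z(I)$ whose members all contain $I$ in their closures. We follow the recursion (4). If the first term is largest, take one block attaining $x_I$, or the empty set if there is none. If the second term is largest, take $\bigcup_aK(aI)$. The paths $aI$ are pairwise apart, so this union is disjoint and is a clique. The third term is symmetric.

By Theorem 7 there is a set of pairwise apart vertices and arcs whose $z$-values sum to $\nu(x)$. The union of their cliques is the required $K$.

(b) We construct numbers $y(I)\ge z(I)$ for all paths, such that

$$\begin{aligned}y(I)&=\sum_a y(aI)&&\text{unless $I$ starts at }\hat0,\\ y(I)&=\sum_b y(Ib)&&\text{unless $I$ ends at }\hat1.\end{aligned}\tag{5}$$

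On vertices and arcs, let $y$ be an optimal flow. Then (5) holds for paths with one vertex. Suppose that $y$ is defined on paths with at most $m+1$ vertices and that (5) holds for those with at most $m$.

Let $I$ have $m$ vertices and avoid $\hat0$ and $\hat1$. Consider the matrix with entries $z(aIb)$. By (4), row $a$ has sum at most $z(aI)\le y(aI)$, and column $b$ has sum at most $z(Ib)\le y(Ib)$. By (5), the row bounds $y(aI)$ and the column bounds $y(Ib)$ have the same total $y(I)$. So whenever a row is below its bound, some column is too. Raise their common entry until one of them reaches its bound, and repeat until all bounds are met.

Let $y(aIb)$ be the final entries. Every path with $m+2$ vertices has the form $aIb$ for exactly one such $I$. Hence $y$ is now defined on these paths, and (5) holds for paths with $m+1$ vertices. This completes the construction.

Give each route $Q$ the weight $y(Q)$. Downward induction using (5) shows that $y(I)=\sum_{Q\supseteq I}y(Q)$ for every path $I$. In particular, the total weight is $y(\hat0)=\nu(x)$, and the routes containing $\bar d$ have weight $y(\bar d)\ge z(\bar d)\ge x_d$. □

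A route contains the closure of at most one member of a clique. The lemma therefore shows that $\nu(x)$ is the maximum weight of a clique.

**Theorem 12** *For two sequences with rigid blocks, the system (1)–(2) describes the GMT polytope and is TDI.*

**Proof.** Let $x$ satisfy (1)–(2). Then $\nu(x)\le1$ by Lemma 11(a). The blocks whose closures lie on a given route form a feasible set. By Lemma 11(b), $x$ is dominated by a convex combination of the incidence vectors of such sets and of the empty set. Hence $x\in P$.

For two sequences, the feasible sets are the stable sets of the conflict graph on $D$. So Theorem 8(b) gives total dual integrality. □

For cycles we use the uncrossing technique of Edmonds and Giles [3], in the form familiar from lattice polyhedra [8].

**Lemma 13** *If $\Gamma$ is a cycle of prealigned links, then the system (1), (3) is TDI.*

**Proof.** The substitution $y_d=1-x_d$ does not affect total dual integrality. It turns the system into $0\le y\le 1$ and $y(v(C))\ge1$. For integral $w$, the dual of minimizing $w^Ty$ is

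$$\max\Big\{\sum_C\lambda_C-\sum_d\mu_d\ :\ \sum_{C:\,d\in v(C)}\lambda_C-\mu_d\le w_d\ \ (d\in D),\quad\lambda,\mu\ge0\Big\}.$$

Fix an optimal solution. We may replace $\lambda$ by any nonnegative vector that puts the same total load on each edge. The constraints are preserved, and so is $\sum_C\lambda_C$, which is the total load on $E_0$. These vectors form a compact set. Choose one that maximizes $\sum_C\lambda_Ch(C)^2$, where $h(C)$ is the sum of the ranks of the edges of $C$ in their chains $E_i$.

Suppose that two incomparable cycles $C,C'$ have positive weight. By Lemma 6 we can move a small equal amount from $C$ and $C'$ to $C\wedge C'$ and $C\vee C'$. This preserves all loads. Moreover,

$$h(C\wedge C')+h(C\vee C')=h(C)+h(C'),\qquad h(C\wedge C')<\min\{h(C),h(C')\}.$$

So the sum of squares increases, a contradiction. Hence the support of $\lambda$ is a chain.

Restrict the dual program to the cycles of this chain, listed in increasing order. The optimal value does not change. Every block is an interval of some $E_i$, so the cycles meeting it are consecutive in the list. The constraint matrix thus consists of a matrix with consecutive ones in each row and a negated identity matrix. It is totally unimodular, so the restricted program has an integral optimal solution. □

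**Theorem 14** *Let the sequence graph be a cactus. Suppose that every block on a bridge is rigid and that every link on a cycle is prealigned. Then the trivial, clique and mixed-cycle inequalities (1)–(3) are TDI and describe the GMT polytope completely.*

**Proof.** By Lemma 2, the system splits into subsystems on disjoint sets of variables, one for each piece. On a bridge, (3) is contained in (2), and Theorem 12 applies. On a cycle there are no conflicts, so (2) adds nothing to (1), and Lemma 13 applies. Hence the whole system is TDI.

By Theorem 8(a) it defines an integral polytope. Its integral points are the incidence vectors of the feasible sets, so this polytope is $P$. □

We now show that each hypothesis is needed.

**Theorem 15** *(a) Consider two sequences such that every pair of letters, one from each, occurs as a single-edge block. Any further blocks are allowed. Then (1)–(3) describe $P$ if and only if all blocks are rigid.*

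*(b) On every sequence graph that is not a cactus, there is an instance with prealigned links and single-edge blocks for which (1)–(3) do not describe $P$.*

*(c) For every link on a cycle of a sequence graph, there is an instance with single-edge blocks, in which all other links are prealigned, for which (1)–(3) do not describe $P$.*

*(d) On every cycle there is an instance in which the edges of each link form a strictly increasing chain, only one block is not consecutive in its chain, and (1)–(3) do not describe $P$.*

**Proof.** (a) Sufficiency is Theorem 12. Suppose that $d$ is not rigid. After exchanging the sequences if necessary, $d$ has consecutive edges $(s,t)<(s',t')$ with $s'\ge s+2$ and $t'\ge t+3$. Consider the five blocks

$$d,\quad\{(s,t+1)\},\quad\{(s+1,t+1)\},\quad\{(s+1,t+2)\},\quad\{(s',t+2)\}.$$

Cyclically consecutive members conflict, since they contain edges with exactly one common letter. No other two conflict. The vector with value $1/2$ on these blocks and $0$ elsewhere therefore satisfies (1)–(3). It is not in $P$, because a feasible set contains at most two of the five.

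For the other parts we construct instances with three special blocks that do not form a clique. Every mixed cycle will meet exactly two of them, and every two of them will be met by some mixed cycle. Put $x_d=1/2$ on the special blocks and $x_d=1$ on all others. Then $x$ satisfies (1)–(3). If $x$ were a convex combination of incidence vectors of feasible sets, each of these sets would contain all other blocks, and hence at most one special block. This contradicts the total $3/2$ on the special blocks. Links not mentioned below carry no edges.

(b) The graph contains two vertices $i,j$ joined by three internally disjoint paths. Along the $r$th path, $r=1,2,3$, join the first letter of $S_i$ to the $r$th letter of $S_j$ through the first letters of the inner sequences. The mixed cycles are the unions of two of these paths of edges. Declare one edge of each path special.

(c) Let the cycle be $0,\dots,\ell-1$, with the given link joining $\ell-1$ and $0$. Join the first letters of $S_0,\dots,S_{\ell-1}$ by a path. Add edges $f,f'$ from the first letter of $S_{\ell-1}$ to the second and third letters of $S_0$. The mixed cycles are $\{f,f'\}$, the path with $f$, and the path with $f'$. Declare $f$, $f'$ and one edge of the path special.

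(d) For $r=1,2,3$, join the letters at position $2r-1$ of $S_0,\dots,S_{\ell-1}$ by a path, and continue it to position $2r$ of $S_0$. This gives a mixed cycle $C_r$. There are no others, because along a mixed cycle the index $r$ cannot decrease.

The special blocks are the edges of $C_1,C_2$ on the first link, those of $C_2,C_3$ on the second, and those of $C_1,C_3$ on the third. All other blocks are single edges. □

Without any restriction on blocks, two sequences already produce the stable set polytope of every graph without isolated vertices. Indeed, take one block for each vertex. If $uv$ is the $r$th edge of the graph, put $(2r-1,2r)$ into the block of $u$ and $(2r,2r-1)$ into the block of $v$.

### 3.3 The extension complexity of the MT polytope

We now allow arbitrary sequence graphs and all pairs of letters on every link. Since the blocks are single edges, we identify traces with their incidence vectors.

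**Theorem 16** *For every fixed sequence graph $\Gamma$ with at least one link,*

$$\operatorname{xc}(P_n(\Gamma))=\Theta\big(n^{b(\Gamma)}\big),$$

*where the implied constants depend only on $\Gamma$.*

**Proof.** For the upper bound, Lemma 2 lets us treat each piece separately. For a piece with $b$ sequences, take the digraph on $\{0,\dots,n\}^b$ whose arcs increase a nonempty set of coordinates by one. An arc represents a column, and the paths from $(0,\dots,0)$ to $(n,\dots,n)$ represent the alignments.

Introduce a nonnegative unit flow in this digraph. Require $x_e$ to lie between $0$ and the total flow on the arcs whose columns contain both ends of $e$. Every trace extends to a solution. Conversely, decomposing the flow into paths shows that $x$ is dominated by a convex combination of traces. The system has $O(n^b)$ inequalities.

If $b(\Gamma)=2$, the lower bound holds because the dimension is at least $n^2$. Otherwise, note that deleting links or letters amounts to passing to a face. So we may assume that $\Gamma$ is 2-connected with $k\ge3$ vertices. Number them so that each $l\ge1$ has a neighbour $\pi(l)<l$.

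We construct a face on which the sequences can be shifted against each other and can jointly mark positions. We then find valid inequalities on this face whose positive slacks need $\Omega(n^k)$ rectangles.

*The face.* For a positive integer $N$, put

$$\Delta_{ij}=2^j-2^i,\qquad R=k2^{k+1},\qquad L=3R,\qquad Z=10kN,\qquad M=(k+1)Z.$$

Index the letters of each sequence by the integers of absolute value at most $(M+N+1)L$. This length is linear in $N$, so it suffices to prove a lower bound $\Omega(N^k)$. *Unit* $p$ of a sequence consists of the letters $pL+\varepsilon$ with $|\varepsilon|\le R+2^k$. Different units are disjoint.

A *cell* of the link $ij$ is a pair $(p,q)=(c-u,c+u)$, where $c,u$ are integers with $|c|\le M$ and $|u|\le N$. We call $c$ its *level* and $u$ its *shift*. For each *state* $\sigma\in\{0,1\}$, the cell has a *run*, which is the set of edges

$$\{(pL+r-\sigma\Delta_{ij},\ qL+r+\sigma\Delta_{ij}) : -R\le r\le R\}$$

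from $S_i$ to $S_j$. Reversing the link gives the same runs and negates the shift.

An edge $(s,t)$ of this run has *height* $(s+t)/2=cL+r$ and *slant* $(t-s)/2=uL+\sigma\Delta_{ij}$. These two integers determine $c,r,u$ and $\sigma$, so distinct runs are disjoint.

The edges of one link with a given height form a clique. We therefore obtain a face $F$ by setting all edges outside the runs to zero and requiring equality in (2) for each link and each height $cL+r$.

**Lemma 17** *(a) For every vertex $T$ of $F$ there are even integers $o_0=0,o_1,\dots,o_{k-1}$, with $|o_i-o_j|\le2N$ on links, such that $T$ consists on each link $ij$ of one run in every cell of the form $(\tau+o_i,\tau+o_j)$. If $|\tau|\le M-4kN$, this cell exists on every link, and the state of its run is the same on all links.*

*(b) Conversely, take any such integers $o_i$ and any function $\sigma:\mathbb Z\to\{0,1\}$. The runs of state $\sigma(\tau)$ in the cells $(\tau+o_i,\tau+o_j)$ together form a vertex of $F$.*

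**Proof.** (a) If $(s,t)<(s',t')$, the slants of these edges differ in absolute value by less than their heights. Within a level the heights are consecutive integers. So the edges of $T$ at that level have equal slant and form one run.

From one level to the next, the height jumps by $L-2R=R$. A change of shift would change the slant by more than $L-2^k>R$. Hence $T$ has a single shift $u_{ij}$ on each link.

Let $i_0,i_1,\dots,i_\ell=i_0$ be a cycle of $\Gamma$, and let $|p_0|\le M-2kN$. Put $p_{r+1}=p_r+2u_{i_ri_{r+1}}$. All $|p_r|$ are at most $M$, so $T$ has a run in the cell $(p_r,p_{r+1})$ of the link $i_ri_{r+1}$. Let $\sigma_r$ be its state.

Start at the letter $p_0L$ of $S_{i_0}$ and follow edges of these runs around the cycle. After $r$ steps we are at the letter $p_rL+\varepsilon_r$, where

$$\varepsilon_r=2\sum_{j<r}\sigma_j\Delta_{i_ji_{j+1}}.$$

The next edge exists, because $|\varepsilon_r|\le(k-1)2^{k+1}\le R-2^k$ for $r<\ell$.

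Since $T$ is a trace, all visited letters lie in one column, so the walk ends at its starting letter. As $|\varepsilon_\ell|\le R<L$, this gives $p_\ell=p_0$ and $\varepsilon_\ell=0$. With indices modulo $\ell$, the second equation reads

$$\sum_r(\sigma_{r-1}-\sigma_r)2^{i_r}=0.$$

The powers of two are distinct and the coefficients lie in $\{-1,0,1\}$. So all coefficients vanish, and all states $\sigma_r$ are equal.

The equation $p_\ell=p_0$ says that the shifts sum to zero around every cycle. Hence there are even integers $o_i$ with $o_0=0$ and $o_j-o_i=2u_{ij}$. They satisfy $|o_i-o_j|\le 2kN$ for all $i,j$. For $|\tau|\le M-4kN$, apply the argument above with $p_0=\tau+o_{i_0}$. Any two links of a 2-connected graph lie on a common cycle, so the states agree on all links.

(b) Give the letter $pL+\varepsilon$ in unit $p$ of $S_i$ the number

$$(p-o_i)L+\varepsilon-2^{i+1}\sigma(p-o_i).$$

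These numbers increase strictly along each sequence, since $L>2R+3\cdot2^k$. Both ends of the edge with parameter $r$ in a chosen run receive the number $\tau L+r-(2^i+2^j)\sigma(\tau)$. Hence there is no mixed cycle. Every required height occurs exactly once on every link, so the trace lies in $F$. □

The units $\tau+o_0,\dots,\tau+o_{k-1}$ form *slot* $\tau$ of the vertex. A slot with $|\tau|\le M-4kN=kZ+6kN$ is *marked* if its common state is $1$.

*The inequalities.* A *label* is a triple of integers $(i,m,\alpha)$ with $0\le i<m\le k$ and $|\alpha|\le4kN$. We call $m$ its *type*. Let $\xi$ assign a bit $\xi_{im}(\alpha)$ to each label.

Put $A=\{2,4,\dots,2N\}^k$. For $a=(a_0,\dots,a_{k-1})\in A$, set $a_k=0$ and

$$U(a)=\{(i,m,a_i-a_m):0\le i<m\le k\}.$$

**Lemma 18** *There are vertices $T(a)$ of $F$, for $a\in A$, and linear functions $f_\xi$ that are nonnegative on $F$, with the following properties.*

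*(i) If $\xi$ vanishes on $U(a)$, then $f_\xi(T(a))=1$.*

*(ii) If, for some $m\in\{1,\dots,k\}$, the assignment $\xi$ is $1$ on the labels of type $m$ in $U(a)$ and $0$ on the rest of $U(a)$, then $f_\xi(T(a))=0$.*

**Proof.** For $1\le m\le k$, *zone* $m$ consists of the cells $(mZ+\alpha,mZ+\beta)$ with $|\alpha|,|\beta|\le4kN$. Given $\xi$, we call the following runs *forbidden*.

1. On the link $01$: the runs of state $1$ in cells $(p,q)$ with $|p-mZ|>2kN$ for all $m=1,\dots,k$.
2. On the link $\pi(m)m$, for $1\le m<k$: the runs of state $0$ in cells $(p,mZ)$.
3. On the link $\pi(l)l$, for $1\le l<m\le k$: the run of state $1$ in a cell $(mZ+\alpha,mZ+\beta)$ of zone $m$, whenever
$$\xi_{\pi(l)m}(\alpha)\ne\xi_{lm}(\beta)\qquad\text{or}\qquad\xi_{lm}(\beta)=\xi_{\pi(l)l}(\alpha-\beta)=1.$$

Let $y_l(\alpha,\beta)$ be the variable of the middle edge of the run of state $1$ in the cell $(kZ+\alpha,kZ+\beta)$ of the link $\pi(l)l$. With sums over the cells of zone $k$, define

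$$g_\xi=\sum_{\alpha,\beta}\big(1-\xi_{0k}(\alpha)\big)\,y_1(\alpha,\beta)-\sum_{l=1}^{k-1}\sum_{\alpha,\beta}\xi_{\pi(l)l}(\alpha-\beta)\,y_l(\alpha,\beta).$$

We claim that $g_\xi(T)\ge0$ for every vertex $T$ of $F$ without forbidden runs.

If $y_l(\alpha,\beta)=1$ at $T$, its cell belongs to a slot $\tau$ with $|\tau-kZ|\le6kN$. By Lemma 17 this slot is marked. Rule 1 and $Z>8kN$ then give $|\tau-kZ|\le2kN$. Conversely, a marked slot in this range has all its cells in zone $k$. So $g_\xi(T)$ is a sum of contributions of the marked slots with $|\tau-kZ|\le2kN$.

Fix such a slot. Write its units as $kZ+a_i$, put $a_k=0$, and let $X_{im}=\xi_{im}(a_i-a_m)$. Here $a$ need not belong to $A$. The contribution of the slot is

$$1-X_{0k}-\sum_{l=1}^{k-1}X_{\pi(l)l}.\tag{6}$$

For $m<k$, rule 2 forces slot $mZ-o_m$ to be marked. Its units are $mZ+o_i-o_m=mZ+a_i-a_m$. Thus, for every $m=1,\dots,k$, the slot with units $mZ+a_i-a_m$ is marked, and its cells lie in zone $m$. Rule 3 now gives

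$$X_{\pi(l)m}=X_{lm}\qquad\text{and}\qquad X_{lm}X_{\pi(l)l}=0\qquad(1\le l<m\le k).\tag{7}$$

By the first equations, $X_{im}$ has the same value $X_m$ for all $i<m$. By the second, at most one of $X_1,\dots,X_k$ equals $1$. So (6), which equals $1-\sum_mX_m$, is nonnegative. This proves the claim.

Let $f_\xi$ be $g_\xi$ plus a large multiple of the sum of the variables in forbidden runs. For a sufficiently large multiple, $f_\xi$ is nonnegative at all vertices of $F$, and hence on $F$.

For $a\in A$, obtain $T(a)$ from Lemma 17(b) with $o_i=a_i-a_0$, using state $1$ exactly in the slots $mZ+a_0-a_m$, $m=1,\dots,k$. This vertex respects rules 1 and 2. Its only runs of state $1$ in zone $m$ are those of the $m$th of these slots, so it respects rule 3 whenever (7) holds. Condition (7) holds in both cases (i) and (ii). Therefore $f_\xi(T(a))$ equals (6), which is $1$ in case (i) and $0$ in case (ii). □

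**Lemma 19** *If the set $\{(\xi,a):f_\xi(T(a))>0\}$ is a union of rectangles, their number is $\Omega(N^k)$.*

**Proof.** Put $\kappa=\binom{k+1}2$ and $\theta=1-2^{-\kappa}$. Each $U(a)$ has $\kappa$ elements.

If $a\ne a'$, then $U(a)\cap U(a')$ misses some type entirely. Otherwise, for every $m\ge1$ there is an $i<m$ with $a_m-a_m'=a_i-a_i'$. By induction all these differences equal $a_0-a_0'$. Since $a_k-a_k'=0$, we would get $a=a'$. In particular, the sets $U(a)$ are distinct.

Choose $\xi$ uniformly at random. Fix one of the rectangles $\Xi\times B$, and for $a\in B$ let

$$\varphi(a)=\Pr[\xi\in\Xi\text{ and $\xi$ vanishes on }U(a)].$$

We claim that, for every $t\ge2$, at most $\kappa!\,(t-1)^\kappa$ elements of $B$ have $\varphi(a)>\theta^t$.

Suppose not. By Theorem 10, there are $t$ such elements $a^1,\dots,a^t$ whose sets $U(a^j)$ meet pairwise in the same set $Y$. Some type $m$ does not occur in $Y$. Condition on $\xi$ vanishing on $Y$. For each $j$, the pattern of Lemma 18(ii) for this $m$ then appears on $U(a^j)$ with probability at least $2^{-\kappa}$. These $t$ events are independent, because the sets $U(a^j)\setminus Y$ are disjoint.

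If one of the events occurs, then $f_\xi(T(a^j))=0$, so $\xi\notin\Xi$. Hence

$$\varphi(a^1)\le\Pr[\xi\in\Xi\mid\xi\text{ vanishes on }Y]\le\theta^t.$$

This contradiction proves the claim.

Since $\varphi(a)\le2^{-\kappa}\le\theta$, every positive value $\varphi(a)$ lies in an interval $(\theta^t,\theta^{t-1}]$ with $t\ge2$. Therefore

$$\sum_{a\in B}\varphi(a)\le\gamma_k:=\sum_{t\ge2}\kappa!\,(t-1)^\kappa\,\theta^{t-1}<\infty.$$

By Lemma 18(i), the rectangles cover all pairs $(\xi,a)$ in which $\xi$ vanishes on $U(a)$. Summed over $a\in A$, these pairs have probability mass $N^k2^{-\kappa}$. Each rectangle covers at most $\gamma_k$ of this mass. So there are at least $N^k2^{-\kappa}/\gamma_k$ rectangles. □

Theorem 9 and Lemma 19 give $\operatorname{xc}(F)=\Omega(N^k)$, which completes the proof of Theorem 16. □

## 4 The separation algorithms

The pairgraph routine of [10] finds cliques that are witnessed by pairwise conflicting edges, one from each block. Rigid blocks require more. For example, the blocks

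$$\{(2,2),(3,3),(4,4)\},\qquad\{(2,1),(3,3),(4,4)\},\qquad\{(2,2),(3,3),(4,5)\}$$

are rigid and form a clique, although no three of their edges conflict pairwise. The recursion (4) finds such cliques as well.

**Theorem 20** *Under the hypotheses of Theorem 14, the system (1)–(3) can be separated in polynomial time. Moreover, $\operatorname{xc}(P)$ is bounded by a polynomial in $|E|$ that does not depend on $\Gamma$.*

**Proof.** We check (1) directly and then treat each piece that carries edges.

On a bridge, $z(I)=0$ unless $I$ is a subpath of a closure. There are $O(|E|^3)$ such subpaths, so (4) can be evaluated in polynomial time. One application of Theorem 7 gives $\nu(x)$. If $\nu(x)>1$, the proof of Lemma 11(a) produces a violated clique. Otherwise no clique is violated.

For a compact formulation, introduce a variable $z'(I)\ge0$ for each of these subpaths, and put $z'(I)=0$ for all other paths. Require

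$$z'(\bar d)\ge x_d,\qquad z'(I)\ge\sum_az'(aI),\qquad z'(I)\ge\sum_bz'(Ib),$$

together with a unit flow that dominates $z'$ on vertices and arcs. The function $z$ is the least solution of the displayed inequalities. So the system is solvable exactly when $\nu(x)\le1$.

On a cycle, give each edge of a block $d$ the length $1-x_d$. Then (3) says that every mixed cycle has length at least $1$. Fix an edge $e_0\in E_0$ and one of the two directions. The mixed cycles through $e_0$ in this direction are the source-to-sink paths of a layered digraph with $O(|E|)$ vertices. A vertex records the current edge and whether a strict step to the right has already occurred. The last step returns to $e_0$ and is allowed only if some step, possibly this one, is strict.

A shortest path in each of these $2|E_0|$ digraphs decides separation. By shortest-path duality, the condition that all paths have length at least $1$ is expressed by vertex potentials, with one inequality for each arc and one for the sink. This gives a formulation of polynomial size. □

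By the equivalence of separation and optimization [7], the GMT problem is therefore solvable in polynomial time under the hypotheses of Theorem 14, even when the number of sequences is part of the input.

## 5 Conclusion

We have extended the complete description of the two-sequence trace polytope to rigid blocks, and further to cacti with rigid blocks on the bridges and prealigned links on the cycles. On these instances the inequalities of [10] suffice and no branching is needed. When every link of a fixed sequence graph carries all pairs of letters, the flow formulation obtained from dynamic programming on each piece has optimal size, up to a factor depending only on the graph. This bound concerns exact linear formulations and does not limit the running time of branch-and-cut on particular inputs.

Several questions remain. We do not know the best dependence on $\Gamma$ in Theorem 16, or a complete description for prealigned links on the complete graph with four vertices. We have not addressed the polytope of the RNA Sequence Alignment problem, whose complete description is also left open in [10].
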